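# Sharp Limits on the Acceleration of Replica Exchange Langevin Diffusion in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Replica exchange is known to improve the Poincaré constant of the Langevin diffusion for smooth and dissipative objective functions. We determine how large the resulting acceleration can be in high dimension. Let $d$ be the dimension and $\rho$ a condition number built from the smoothness and dissipativity constants, and suppose that $K$ replicas relax in time $e^{\ell}$, where $\log d\lesssim\ell\lesssim d/(K^2\rho)$. We show that the standard Langevin diffusion, from a warm start, is slower by a factor of at most $\exp(O(K\sqrt{\rho d\ell}))$. This holds for every objective function, every choice of temperatures, and every swapping intensity. An explicit example attains the exponent in all four parameters. For two replicas whose temperature ratio exceeds $1+90\sqrt{\rho\ell/d}$, the acceleration disappears. The standard Langevin diffusion then converges at the rate of replica exchange, both from a warm start and from the best of $e^{O(\ell)}$ high-temperature samples.

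## 1 Introduction

We consider sampling from the Gibbs distribution of a nonconvex objective function, which at a low temperature yields approximate global minima. The Langevin diffusion converges to this distribution, but crossing the barriers between local minima can take exponentially long. Replica exchange tries to avoid this cost by running additional particles at higher temperatures and letting the particles swap positions.

Chen et al. (2019) analyze this method for objective functions that are $L$-smooth and $(\alpha,\beta)$-dissipative. They show that swapping adds a nonnegative term to the Dirichlet form, so that the Poincaré constant $\kappa$, which governs the decay of the $\chi^2$-divergence, can only decrease. Their argument gives the sign of the effect but not its size. They also describe a tradeoff in the choice of the high temperature without quantifying it.

In this paper, we determine the largest possible size of the effect in high dimension under the same assumption. The answer involves the condition number $\rho=(L/\alpha)(1+\beta/(\tau d))$, where $\tau$ is the target temperature. This number stays bounded as $d$ grows whenever $L/\alpha=O(1)$ and $\beta=O(\tau d)$. That covers objective functions of size proportional to $d$ at a fixed temperature. It also covers fixed $(L,\alpha,\beta)$ at the temperatures of order $1/d$ used for optimization.

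Suppose that the standard Langevin diffusion needs time $e^B/L$ from a warm start, where $B\le d$. We prove that replica exchange with $K$ particles, however it is tuned, satisfies
$$
\log(1+L\kappa)\ \ge\ \frac{B^2}{1700K^2\rho d}-\log(16d),
$$
and that the main term is sharp up to an absolute constant. In particular, on every objective function with $B\asymp d$, polynomial relaxation requires $K\gtrsim\sqrt{d/(\rho\log d)}$. For two particles we also locate the temperature ratio beyond which swapping stops helping.

**Related Work:** Dupuis et al. (2012) introduce the infinite swapping limit. Quantitative acceleration is proved for mixtures by Dong and Tong (2022), and at low temperature by Menz et al. (2022) and Son (2026). Menz et al. also bound the Poincaré constant from below by a power of the temperature ratio, for Morse functions in fixed dimension as the temperatures vanish. General guarantees appear in Madras and Zheng (2003), Woodard et al. (2009a), Lee and Shen (2023), and Rudzis (2026). Slow mixing is known for specific models (Bhatnagar and Randall, 2004), and under conditions on conductance, persistence, and overlap that must be checked for each model (Woodard et al., 2009b). In comparison, our lower bound applies to each smooth and dissipative objective function, in terms of the time that the standard Langevin diffusion needs on that function.

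The closest line of work concerns the rule that the number of replicas should grow like the square root of the heat capacity, and hence like $\sqrt d$ (Hukushima and Nemoto, 1996; Kofke, 2002). Rigorous versions describe swap acceptance rates for product distributions (Atchadé et al., 2011; Syed et al., 2022). Machta (2009) works out the tradeoff between well depth and the number of replicas in a two-well model. Zuckerman and Lyman (2006) estimate the gain of replica exchange by Arrhenius factors, and Lu and Vanden-Eijnden (2013) observe that infinite swapping with two temperatures slows down in high dimension. Our first theorem follows the intuition of these works. It bounds convergence rather than acceptance rates, and it assumes neither a product structure nor a model for the heat capacity.

**Main Contribution:** Our contribution is threefold. (i) We bound the acceleration of $K$ replicas on every smooth and dissipative objective function, uniformly over the temperatures and the swapping intensity. (ii) We construct objective functions that attain the bound. (iii) For two separated temperatures, we show that one run of the standard Langevin diffusion from the best high-temperature sample has the rate of replica exchange.

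## 2 Basic Idea

For an objective function $U:\mathbb R^d\to\mathbb R$ and a temperature $\tau>0$, the standard Langevin diffusion is
$$
\mathrm dX_t=-\nabla U(X_t)\,\mathrm dt+\sqrt{2\tau}\,\mathrm dW_t .
$$
Its invariant density is $\pi_\tau=e^{-U/\tau}/Z_\tau$, and its Dirichlet form is $\mathscr E_\tau(g)=\tau\int\|\nabla g\|^2\mathrm d\pi_\tau$.

Fix temperatures $\tau_1<\dots<\tau_K$ and let $\pi=\pi_{\tau_1}\otimes\dots\otimes\pi_{\tau_K}$. Let $\sigma_k$ exchange the positions $x_k$ and $x_{k+1}$. The replica exchange Langevin diffusion runs one particle at each temperature and applies $\sigma_k$ at rate $a\,s_k$, where $s_k=1\wedge(\pi\circ\sigma_k/\pi)$ and $a\ge0$ is the swapping intensity. It is reversible with respect to $\pi$, with Dirichlet form
$$
\mathscr E^a(F)=\sum_{k=1}^K\tau_k\int\|\nabla_{x_k}F\|^2\mathrm d\pi+\frac a2\sum_{k=1}^{K-1}\int s_k\,(F\circ\sigma_k-F)^2\,\mathrm d\pi. \tag{2.1}
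$$
Its Poincaré constant $\kappa$ is the smallest constant such that $\operatorname{Var}_\pi(F)\le\kappa\,\mathscr E^a(F)$ for all $F$. The $\chi^2$-divergence then decays like $e^{-2t/\kappa}$. The case $K=2$ is the process of Chen et al. (2019).

As they note, the second sum in (2.1) vanishes when $F$ is symmetric. Symmetric test functions therefore give lower bounds on $\kappa$ that no swapping intensity can overcome. The following heuristic explains how we find them.

Smoothness and dissipativity force the objective value under $\pi_\tau$ to fluctuate by at least about $\tau\sqrt{d/\rho}$. Hence two temperatures whose ratio exceeds $1+\sqrt{\rho\ell/d}$ are separated by a level of $U$ that each visits with probability about $e^{-\ell}$. With only $K$ particles, such a level appears before the temperature reaches $\tau_1(1+K\sqrt{\rho\ell/d})$. The particles above this level do not help the target particle within time $e^\ell$. Those below it are so close in temperature that they lower a barrier by only about $d\cdot K\sqrt{\rho\ell/d}$. To exploit this, we cut off a slowly relaxing function at that level and symmetrize it.

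## 3 Theoretical Analysis

In this section we state the results. The background and the proofs are in §A and §C of the appendix. Throughout, $d\ge2$, $K\ge2$, and $U$ satisfies the assumption of Chen et al. (2019), under which $\kappa$ is finite.

**Assumption 3.1** (Smoothness and Dissipativity). There are $L,\alpha,\beta>0$ such that, for all $x,y\in\mathbb R^d$,
$$
\|\nabla U(x)-\nabla U(y)\|\le L\|x-y\|,\qquad \langle x,\nabla U(x)\rangle\ge\alpha\|x\|^2-\beta .
$$

Necessarily $\alpha\le L$. We define
$$
\rho(\tau)=\frac L\alpha\Bigl(1+\frac{\beta}{\tau d}\Bigr)\ge1 .
$$
We write $\mu_t$ for the law at time $t$ of the standard Langevin diffusion at temperature $\tau_1$. An initial law is *$M$-warm* if $\mu_0\le M\pi_{\tau_1}$.

### 3.1 Limit of Acceleration in $\chi^2$-Divergence

The first theorem converts the Poincaré inequality for replica exchange into a weak Poincaré inequality (Röckner and Wang, 2001) for the standard Langevin diffusion.

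**Theorem 3.2.** Let $\rho=\rho(\tau_1)$, let $\log d\le\ell\le d/(400K^2\rho)$, and set
$$
R=\exp\bigl(40K\sqrt{\rho d\ell}\bigr).
$$
For all $\tau_2,\dots,\tau_K$, all $a\ge0$, and all bounded $g$ in the domain of $\mathscr E_{\tau_1}$,
$$
\operatorname{Var}_{\pi_{\tau_1}}(g)\le R\kappa\,\mathscr E_{\tau_1}(g)+(1+L\kappa)e^{-\ell}\|g\|_\infty^2. \tag{3.1}
$$
Consequently, from every $M$-warm start,
$$
\chi^2(\mu_t\,\|\,\pi_{\tau_1})\le e^{-2t/(R\kappa)}\chi^2(\mu_0\,\|\,\pi_{\tau_1})+(1+L\kappa)M^2e^{-\ell}. \tag{3.2}
$$
If in addition $\operatorname{Var}_{\pi_\tau}(U/\tau)\le C_0d$ for all $\tau\in[\tau_1,2\tau_1]$, then $R$ can be replaced by $8K\exp(192C_0K^2\rho\ell)$.

See §C.1 for the proof. The last term of (3.2) is small once $\ell$ exceeds $\log((1+L\kappa)M^2)$, so $R$ bounds the acceleration. For example, if $K$ and $\rho$ are bounded and $L\kappa$ is polynomial in $d$, the acceleration is at most $\exp(O(\sqrt{d\log d}))$.

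To state this as a lower bound on $\kappa$, we call $U$ *$B$-slow* if some $2$-warm start has $\chi^2(\mu_t\,\|\,\pi_{\tau_1})\ge1/2$ at time $t=e^B/L$.

**Corollary 3.3.** If $U$ is $B$-slow with $0<B\le d$, then for all $\tau_2,\dots,\tau_K$ and all $a\ge0$,
$$
1+L\kappa\ \ge\ \frac1{16d}\exp\Bigl(\frac{B^2}{1700K^2\rho(\tau_1)d}\Bigr).
$$

### 3.2 Sharpness

The exponent in Corollary 3.3 has the correct dependence on each of $B$, $K$, $\rho$, and $d$.

**Theorem 3.4.** There is an absolute constant $C$ with the following property. Let $d\ge C$, $K\ge2$, $1\le A\le d$, and $2\log d\le B\le d/2$. Then there exist an objective function satisfying Assumption 3.1 and temperatures with $\tau_K/\tau_1=1+2B/d$ such that $A\le\rho(\tau_1)\le CA$, the function $U$ is $B$-slow, and for all $a\ge L$,
$$
1+L\kappa\ \le\ (Kd)^C\exp\Bigl(\frac{CB^2}{K^2\rho(\tau_1)d}\Bigr).
$$

See §C.3 for the proof. Take $B=K\sqrt{Ad\ell}$, where $\log d\le\ell\le c\,d/(K^2A)$ and $c$ is a small absolute constant. Replica exchange then has $L\kappa\le e^{O(\ell)}$, and it is faster than the standard Langevin diffusion by a factor $\exp(\Omega(K\sqrt{\rho d\ell}))$. Hence only the constant $40$ in the exponent of $R$ can be improved.

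### 3.3 Two Separated Temperatures

In Theorem 3.4 adjacent temperatures are very close. The next theorem shows that, for two replicas, separating them removes the acceleration. It also covers an initialization that need not be warm, and it involves only the condition number at the high temperature.

**Theorem 3.5.** Let $K=2$, $a\ge0$, $r=\tau_2/\tau_1$, and $\rho=\rho(\tau_2)$. Suppose that
$$
\log\bigl(rd(1+L\kappa)\bigr)\le\ell\le\frac d{2000\rho},\qquad r\ge1+90\sqrt{\rho\ell/d}. \tag{3.3}
$$
Then for all $t\ge0$,
$$
\|\mu_t-\pi_{\tau_1}\|_{\rm TV}\le\sqrt W\exp\bigl(-(1-e^{-\ell})\,t/\kappa\bigr)+e^{-\ell} \tag{3.4}
$$
in each of the following cases.

1. The law $\mu_0$ is $e^\ell$-warm, and $W=1+\chi^2(\mu_0\,\|\,\pi_{\tau_1})$.
2. The initial point has the smallest objective value among $\lceil e^{16\ell}\rceil$ independent samples from $\pi_{\tau_2}$, and $W=e^{2\rho rd}$.

See §C.4 for the proof. For fixed $r>1$ and bounded $\rho$, the theorem gives a dichotomy. Either $L\kappa$ is exponential in $d$, or the standard Langevin diffusion has the rate $(1-o(1))/\kappa$ down to a vanishing error. In particular, if $L\kappa$ is polynomial in $d$, then polynomially many high-temperature samples, followed by one low-temperature run of length $O(\kappa d)$, give an approximate sample from $\pi_{\tau_1}$ without any swap.

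The threshold on $r$ is sharp up to a constant factor in $r-1$. Indeed, apply Theorem 3.4 with $K=2$ and $B=c\sqrt{Ad\ell}$, where $c$ is small and $\log d\ll\ell\ll d/A$. The first condition in (3.3) holds and $r-1\asymp\sqrt{\rho\ell/d}$. Yet a $2$-warm start is still far from equilibrium at time $e^B/L\gg\kappa$.

## A Background

**Normalization.** The substitutions $x\mapsto x\sqrt{L/\tau_1}$, $U\mapsto(U-\min U)/\tau_1$, and $t\mapsto Lt$ preserve $\rho$, the temperature ratios, and $L\kappa$. In this section, and in all proofs except that of Theorem 3.4, we therefore assume
$$
L=1,\qquad\tau_1=1,\qquad\min U=0 .
$$
Thus $\pi_1$ and $\mathscr E_1$ refer to the target temperature. Dissipativity gives $U(x)\ge\alpha\|x\|^2/3-O(1)$, which justifies the integrations by parts and the differentiations below.

**Energy and entropy.** Let $S(\tau)$ be the differential entropy of $\pi_\tau$, and let $S_0$ be that of the standard Gaussian on $\mathbb R^d$. The mean energy, the heat capacity, and the entropy power are
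$$
E(\tau)=\int U\,\mathrm d\pi_\tau,\qquad c(\tau)=\operatorname{Var}_{\pi_\tau}(U/\tau),\qquad N(\tau)=e^{2(S(\tau)-S_0)/d}.
$$
Differentiation gives
$$
E'=c,\qquad S'=c/\tau,\qquad\partial_\tau\log\pi_\tau(x)=\bigl(U(x)-E(\tau)\bigr)/\tau^2. \tag{A.1}
$$
In particular, $E$ and $N$ are increasing. We also have
$$
\|\nabla U\|^2\le2U,\qquad N(\tau)\le\rho(\tau)\tau,\qquad E(\tau)\le\rho(\tau)\tau d/2. \tag{A.2}
$$
The first bound follows from $0\le U(x-\nabla U(x))\le U(x)-\|\nabla U(x)\|^2/2$. For the second, the identity $\int\langle x,\nabla U\rangle\mathrm d\pi_\tau=\tau d$ gives $\int\|x\|^2\mathrm d\pi_\tau\le\rho(\tau)\tau d$, and Gaussians maximize entropy for a given second moment. For the third, $U(x)\le\|x-x^*\|^2/2$ for a minimizer $x^*$, so $\log Z_\tau\ge S_0+\frac d2(\log\tau-1)$. Hence $E/\tau=S-\log Z_\tau\le\frac d2(1+\log\rho(\tau))\le\rho(\tau)d/2$.

**Optimal transport.** We use the contraction theorem of Caffarelli (2000), as stated in Chewi and Pooladian (2023, Theorem 1). If $e^{-V}$ is a smooth probability density with $\nabla^2V\preceq I$, then the Brenier map $\Theta$ from $e^{-V}$ to the standard Gaussian density $\varphi$ is $1$-Lipschitz. Almost everywhere, $\nabla\Theta$ is symmetric and positive semidefinite, and $e^{-V}=\varphi(\Theta)\det\nabla\Theta$ (Villani, 2003, Chapter 4).

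**Poincaré inequalities.** We use the following standard facts about inequalities of the form $\operatorname{Var}(g)\le C\int\|\nabla g\|^2$ (Bakry et al., 2014). They tensorize. Multiplying a density by a function with values in $[1/2,1]$ at most doubles $C$. The uniform law on a unit sphere has $C\le1$. Finally, by Cheeger's inequality, a density $p$ on an interval whose distribution function $P$ satisfies $P\wedge(1-P)\le Dp$ has $C\le4D^2$.

**Killed diffusion.** Let $\Omega$ be bounded and open, and let $T_\Omega$ be the exit time of the diffusion at temperature $1$. The killed semigroup $P_t^\Omega$ is self-adjoint on $L^2(\Omega,\pi_1)$, and its form is $\mathscr E_1$ on $H_0^1(\Omega)$. We use the standard capacity bound: if $1-\phi\in H_0^1(\Omega)$, then
$$
\mathbb P_{\pi_1}(T_\Omega\le T)\le e\Bigl(\int\phi^2\mathrm d\pi_1+T\mathscr E_1(\phi)\Bigr). \tag{A.3}
$$
To see this, let $p(x)=\mathbb E_xe^{-T_\Omega/T}$ and $[f,g]=\int fg\,\mathrm d\pi_1+T\mathscr E_1(f,g)$. By the resolvent equation, $1-p\in H_0^1(\Omega)$ and $[p,f]=0$ for all $f\in H_0^1(\Omega)$. Hence $\int p\,\mathrm d\pi_1=[p,1]=[p,p]\le[\phi,\phi]$, and Markov's inequality gives (A.3).

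## B Discussion and Conclusion

We have determined the largest acceleration of replica exchange in high dimension, up to a constant in the exponent. We now discuss the choice of parameters and the scope of the results.

**Choice of swapping intensity:** The proofs of Theorems 3.2 and 3.5 use only the inequality $\operatorname{Var}_\pi(F)\le\kappa\,\mathscr E^0(F)$ for symmetric $F$. They therefore also apply to swaps between nonadjacent temperatures and to the infinite swapping limit. The example of Theorem 3.4 needs only adjacent swaps of intensity $L$.

**Choice of temperatures:** Suppose that $K=2$, that $\rho$ is bounded, and that the goal is polynomial relaxation. The largest acceleration is $\exp(\Theta(\sqrt{d\log d}))$, and it is attained at $\tau_2/\tau_1=1+\Theta(\sqrt{(\log d)/d})$. At a fixed ratio there is no acceleration in the sense of Theorem 3.5. By the last claim of Theorem 3.2, any superpolynomial gain also requires a heat capacity much larger than $d$ near the target temperature, as occurs at a phase transition.

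**Scope:** Theorem 3.2 requires $K^2\rho\log d\lesssim d$. This excludes the limit $\tau_1\to0$ in fixed dimension, where exponential acceleration does occur (Menz et al., 2022). Our comparisons concern the stated initial laws. They do not bound the Poincaré constant of the standard Langevin diffusion, which can depend on rare traps that these laws almost never visit. The second case of Theorem 3.5 takes the high-temperature samples as given. All results concern continuous time and the family $e^{-U/\tau}$, and other interpolating families can behave differently (Rudzis, 2026).

## C Detailed Proofs

### C.1 Proof of Theorem 3.2 and Corollary 3.3

We need the following auxiliary bound, which is proved in §C.2.

**Lemma C.1.** For all $\tau>0$, we have $c(\tau)\ge\tau d/(2N(\tau))$.

The hypothesis on $\ell$ forces $d\ge1000$ and $16K\rho\le d$. By Lemma C.1 and (A.2), $c(\tau)\ge d/(2\rho)\ge2$ for all $\tau\ge1$.

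*Step 1: an interval without replicas.* Let $b$ be the smallest positive solution of
$$
b^2d=192K^2\ell\,N(1+b).
$$
The left side is smaller at $0$, and $N\le2\rho$ on $[1,2]$. Hence $b$ exists and
$$
b\le K\sqrt{384\rho\ell/d}<1. \tag{C.1}
$$
The temperatures $\tau_2,\dots,\tau_K$ cut $[1,1+b]$ into at most $K$ pieces. So, with $\delta=b/(2K)$, there is an interval $(\tau_*-\delta,\tau_*+\delta)\subset[1,1+b]$ that contains no $\tau_k$. Set $h=E(\tau_*)$, so that $h\le\rho d$ by (A.2).

On $[1,1+b]$, Lemma C.1 gives $E'=c\ge d/(2N(1+b))=24\ell/\delta^2$. Since $u^2\le4$ there,
$$
\int_{\tau_*-\delta}^{\tau_*}\frac{h-E(u)}{u^2}\,\mathrm du\ge3\ell,\qquad\int_{\tau_*}^{\tau_*+\delta}\frac{E(u)-h}{u^2}\,\mathrm du\ge3\ell. \tag{C.2}
$$

*Step 2: every particle avoids the level $h$.* Let $1\le\tau\le\tau_*-\delta$ and $U(x)\ge h-1$. By (A.1) and (C.2),
$$
\log\frac{\pi_\tau(x)}{\pi_{\tau_*}(x)}\le\int_\tau^{\tau_*}\frac{1-(h-E(u))}{u^2}\,\mathrm du\le\frac12-3\ell .
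$$
Now let $\tau\ge\tau_*+\delta$ and $U(x)\le h$. Then
$$
\log\frac{\tau\pi_\tau(x)}{\tau_*\pi_{\tau_*}(x)}\le\int_{\tau_*}^{\tau}\Bigl(\frac1u-\frac{E(u)-h}{u^2}\Bigr)\mathrm du\le\log2-3\ell .
$$
Here the integrand is nonpositive for $u\ge2\tau_*$, because $E(u)-h\ge2(u-\tau_*)\ge u$. In both cases,
$$
\tau\pi_\tau(x)\le4e^{-3\ell}\pi_{\tau_*}(x). \tag{C.3}
$$
In particular, $\tau_k\pi_{\tau_k}(h-1\le U\le h)\le4e^{-3\ell}$ for every $k$, and $\pi_1(U\ge h-1)\le4e^{-3\ell}$.

*Step 3: comparison below the level $h$.* Let $J=\int_1^{1+b}(E(1+b)-E(u))\,\mathrm du$. By (A.1), $\pi_\tau\le e^J\pi_1$ on $\{U\le h\}$ for all $\tau\in[1,\tau_*]$. Together with (C.3), this gives
$$
\tau_k\pi_{\tau_k}\le4e^J\pi_1\quad\text{on }\{U\le h\},\text{ for every }k. \tag{C.4}
$$
The minimality of $b$ implies $N(1+b)/N(u)\le b^2/(u-1)^2$ for $1<u\le1+b$. Since $E'\le2S'$ on $[1,2]$,
$$
E(1+b)-E(u)\le d\log\frac{N(1+b)}{N(u)}\le2d\log\frac b{u-1}.
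$$
Integrating and using (C.1), we get $J\le2db\le39.2K\sqrt{\rho d\ell}$, and hence $8Ke^J\le R$. Under the additional hypothesis $c\le C_0d$, we have instead $J\le C_0db^2/2\le192C_0K^2\rho\ell$.

*Step 4: the test function.* Assume $\|g\|_\infty\le1$, and set
$$
f=g\cdot\min\{1,(h-U)_+\},\qquad F(x_1,\dots,x_K)=\sum_kf(x_k).
$$
By (A.2), $\|\nabla f\|^2\le2\|\nabla g\|^2\mathbf 1_{U\le h}+4h\mathbf 1_{h-1\le U\le h}$. Since $F$ is symmetric, Steps 2 and 3 give
$$
\mathscr E^a(F)=\sum_k\mathscr E_{\tau_k}(f)\le8Ke^J\mathscr E_1(g)+16K\rho d\,e^{-3\ell}\le8Ke^J\mathscr E_1(g)+e^{-\ell},
$$
where we used $16K\rho d\le d^2\le e^{2\ell}$. By independence,
$$
\operatorname{Var}_\pi(F)\ge\operatorname{Var}_{\pi_1}(f)\ge\operatorname{Var}_{\pi_1}(g)-3\pi_1(U\ge h-1)\ge\operatorname{Var}_{\pi_1}(g)-e^{-\ell}.
$$
The Poincaré inequality for $F$ now yields (3.1), with either value of $R$.

The density $u_t=\mathrm d\mu_t/\mathrm d\pi_1$ stays in $[0,M]$ and satisfies $\frac{\mathrm d}{\mathrm dt}\operatorname{Var}_{\pi_1}(u_t)=-2\mathscr E_1(u_t)$. Applying (3.1) to $u_t$ and using Grönwall's inequality gives (3.2).

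*Step 5: the corollary.* Take $\ell=\log(16d(1+\kappa))$. If $\ell>d/(400K^2\rho)$, the claim follows from $B\le d$. Otherwise (3.2) applies. A $2$-warm start has $\chi^2$-divergence at most $1$, so
$$
1/2\le\exp\bigl(-2e^B/(R\kappa)\bigr)+1/4 .
$$
Hence $e^B\le R\kappa$, and $B\le\ell+40K\sqrt{\rho d\ell}\le41K\sqrt{\rho d\ell}$. Since $41^2<1700$, the corollary follows. ∎

### C.2 Proof of Lemma C.1

The proof is a Cramér–Rao argument along the Brenier map. Rescaling space by $\sqrt\tau$ reduces the claim to $\tau=1$. Convolution with an even mollifier of radius $\epsilon$ changes $U$ by at most $\epsilon^2/2$ and preserves $1$-smoothness. By passing to the limit, we may therefore assume that $U$ is smooth.

Let $\Theta$ be the Brenier map from $\pi_1$ to the standard Gaussian, so that $0\preceq\nabla\Theta\preceq I$. Set $\psi=\langle\Theta,\nabla U\rangle-\operatorname{div}\Theta$. Integration by parts under $\pi_1$ gives
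$$
\mathbb E\psi=0,\qquad\mathbb E[U\psi]=\mathbb E\operatorname{div}\Theta,\qquad\mathbb E\psi^2=\mathbb E\langle\Theta,\nabla^2U\,\Theta\rangle+\mathbb E\operatorname{tr}\bigl((\nabla\Theta)^2\bigr).
$$
These identities hold for smooth fields with bounded derivatives, and they extend to Lipschitz fields by mollification. Since $\mathbb E\|\Theta\|^2=d$, we have $\mathbb E\psi^2\le2d$.

The change of variables formula gives $\mathbb E\log\det\nabla\Theta=S_0-S(1)$. By the arithmetic–geometric mean inequality and Jensen's inequality,
$$
\mathbb E\operatorname{div}\Theta\ge d\,e^{(S_0-S(1))/d}=d/\sqrt{N(1)}.
$$
Hence, by Cauchy–Schwarz, $\operatorname{Var}(U)\ge(\mathbb E[U\psi])^2/\mathbb E\psi^2\ge d/(2N(1))$. ∎

### C.3 Proof of Theorem 3.4

In this proof $C$ denotes absolute constants, and $d$ is large. We construct a barrier whose energy is cancelled exactly by entropy at temperature $1$.

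*Step 1: the objective function.* Write
$$
x=\sqrt d\,v\,\omega,\qquad\omega=(\sin\theta,\ \xi\cos\theta),\qquad z=-\log\cos\theta,
$$
where $v\ge0$, $|\theta|\le\pi/2$, and $\xi$ is a unit vector in $\mathbb R^{d-1}$. Fix a smooth nondecreasing function $\zeta$ that equals $0$ on $[0,1/8]$ and $1$ on $[1/4,\infty)$. Define
$$
\Psi(v)=\frac{v^2}2+\frac A2\Bigl(v-\frac12\Bigr)_+^2,\qquad G(z)=\int_0^z\bigl(1-A(u-1)_+\bigr)_+\mathrm du,
$$
$$
U(x)=(d-1)\Psi(v)-(d-2)\zeta(v)G(z).
$$
The function $G$ is concave, takes values in $[0,3/2]$, equals $z$ on $[0,1]$, and is constant on $[2,\infty)$. As a function of $\sin\theta$, it therefore has a bounded and $CA$-Lipschitz derivative.

On $\{v\ge1/8\}$, the functions $v$ and $\sin\theta$ have first and second derivatives in $x/\sqrt d$ bounded by $C$. Hence $U$ is $L$-smooth with $L=CA\ge1$. Moreover,
$$
\langle x,\nabla U\rangle=v\,\partial_vU\ge\|x\|^2/2-Cd .
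$$
Choose the temperatures
$$
1/\tau_k=1+(K-k)\delta,\qquad\delta=\frac{2B}{(K-1)d}.
$$
They lie in $[1/2,1]$, and $A\le\rho(\tau_1)\le CA$. Below, $b\in[1,2]$ denotes an inverse temperature.

*Step 2: the partition function.* Let
$$
I_1(b)=\int_0^\infty e^{(d-1)(\log v-b\Psi(v))}\mathrm dv,\qquad I_2(b)=\int_{-\pi/2}^{\pi/2}e^{(d-2)(bG(z)-z)}\mathrm d\theta,
$$
and let $\gamma$ be the probability density proportional to the first integrand.

The function $\log v-b\Psi(v)$ is $1$-strongly concave. Its maximizer $v_b$ solves $bv\Psi'(v)=1$, so $v_b\in(1/2,1)$. Integration by parts gives $\int(v-v_b)^2\gamma\,\mathrm dv\le1/(d-1)$, and therefore $\gamma([1/4,2])\ge1/2$. Since $\zeta=1$ on that interval and $G\ge0$, the partition function $Z_{1/b}$ lies between $I_1I_2/2$ and $I_1I_2$, up to a factor that depends only on $d$.

Let $\Lambda_1(b)=\max_v(\log v-b\Psi(v))$ and $\Lambda_2(b)=\max_z(bG(z)-z)$. Direct calculation gives
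$$
\Lambda_1''(b)=\frac{\Psi'(v_b)^2}{b(1+A)+v_b^{-2}}\le\frac4A,\qquad\Lambda_2(b)=b-1+\frac{(b-1)^2}{2bA},\qquad\Lambda_2''(b)\le\frac1A .
$$
For $j=1,2$, we have
$$
(Cd)^{-1}\le I_j(b)\,e^{-(d-j)\Lambda_j(b)}\le C. \tag{C.5}
$$
The upper bounds follow from strong concavity and from the bounded range of $\theta$. For the lower bounds, integrate over a window of width $1/d$ at a maximizer. On these windows, $\log v-b\Psi$ has second derivative at least $-Cd$, and $bG(z)-z$ is $C$-Lipschitz in $\theta$.

It follows that adjacent inverse temperatures $b,b'$ satisfy
$$
\int\sqrt{\pi_{1/b}\,\pi_{1/b'}}=\frac{Z_{2/(b+b')}}{\sqrt{Z_{1/b}Z_{1/b'}}}\ge d^{-C}e^{-5d\delta^2/(8A)} .
$$
Le Cam's inequality $\int p\wedge p'\ge\frac12(\int\sqrt{pp'})^2$, applied to $\pi$ and $\pi\circ\sigma_k$, now gives
$$
q:=\min_k\int s_k\,\mathrm d\pi\ge d^{-C}e^{-3d\delta^2/A}. \tag{C.6}
$$

*Step 3: $U$ is $B$-slow.* Let $y$ be the first coordinate of $x$, and let $p=\pi_{\tau_1}(|y|\le1)$. If $|y|\le1$ and $\zeta(v)\ne0$, then $\sin^2\theta\le64/d$. So $(d-2)\zeta G\le C$ on $\{|y|\le1\}$. By (C.5) and $\Lambda_2(b)\ge b-1$,
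$$
p\le C/I_2(1/\tau_1)\le Cd\,e^{-2B}.
$$
Since $U$ is even in $y$, the law $\mu_0=(1+\operatorname{sign}y)\pi_{\tau_1}$ is a $2$-warm start. Let $\phi$ be $y$ truncated to $[-1,1]$, so that $\mathscr E_{\tau_1}(\phi)\le p$. Let $P_t$ be the Langevin semigroup at temperature $\tau_1$. The spectral theorem gives $\|P_t\phi\|_2^2\ge\|\phi\|_2^2-2t\mathscr E_{\tau_1}(\phi)$. At $t=e^B$ we have $p\le tp\le C/d\le1/100$, and hence
$$
\sqrt{\chi^2(\mu_t\,\|\,\pi_{\tau_1})}=\|P_t\operatorname{sign}y\|_2\ge\sqrt{1-p-2tp}-\sqrt p>\sqrt{1/2}.
$$
The divergence is nonincreasing in $t$ and $L\ge1$, so $U$ is $B$-slow.

*Step 4: Poincaré inequalities for one particle.* We claim that
$$
\operatorname{Var}_\nu(g)\le Cd\int\|\nabla g\|^2\mathrm d\nu \tag{C.7}
$$
when $\nu$ is $\pi_{1/b}$ conditioned on the sign of $y$, and also when $\nu=\pi_{\tau_K}$.

Given $\omega$, the density of $v$ is
$$
p_\omega(v)=\gamma(v)\,e^{-b(d-2)(1-\zeta(v))G(z)}/n(\omega),
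$$
where the normalizer $n(\omega)$ lies in $[1/2,1]$. This density is nondecreasing on $(0,v_b]$. For $v\ge v_b$ and $u\ge0$, it satisfies $p_\omega(v+u)\le p_\omega(v)e^{-(d-1)u^2/2}$. Hence Cheeger's inequality applies with $D=1$.

Let $\bar\gamma$ be $\gamma$ conditioned on $[1/4,2]$, so that $\bar\gamma\le2p_\omega$. Let $\bar g(\omega)=\int g(\sqrt d\,v\omega)\bar\gamma(v)\,\mathrm dv$. Then
$$
\int(g-\bar g)^2p_\omega\le3\operatorname{Var}_{p_\omega}(g)\le12d\int\|\nabla g\|^2p_\omega,\qquad\|\nabla_\omega\bar g\|^2\le8d\int\|\nabla g\|^2p_\omega .
$$
It therefore suffices to bound the Poincaré constant of the law of $\omega$ by $C$.

Up to the factor $n(\omega)$, the variable $\xi$ is uniform and independent of $\theta$, and $\theta$ has density proportional to $e^{(d-2)(bG(z)-z)}$. Since $G$ is concave, this density is unimodal on each side of $0$. For $b=1$ it is unimodal on the whole interval, because $G'\le1$. A unimodal density satisfies Cheeger's condition with $D$ equal to the length of the interval. Tensorization and the bound $\|\nabla_\omega\bar g\|^2\ge(\partial_\theta\bar g)^2+\|\nabla_\xi\bar g\|^2$ complete the proof of (C.7).

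*Step 5: replica exchange.* We change the sign of a particle by carrying it to the highest temperature and back, following the idea of Madras and Zheng (2003) and Woodard et al. (2009a).

Let $Y_k$ be the sign of the first coordinate of $x_k$. Under $\pi$, the vector $Y$ is uniform on $\{\pm1\}^K$. Given $F$, let $m=\mathbb E[F\mid Y]$, and write $\|\cdot\|_2$ for the norm of $L^2(\pi)$. By (C.7) and tensorization,
$$
\|F-m\|_2^2\le Cd\,\mathscr E^0(F). \tag{C.8}
$$
The measure $s_k\pi$ is invariant under $\sigma_k$ and is dominated by $\pi$. By reflection symmetry, it gives equal mass to all values of $Y$. Write
$$
m-m\circ\sigma_k=(m-F)+(F-F\circ\sigma_k)+(F-m)\circ\sigma_k .
$$
Squaring and integrating against $s_k\pi$ gives, for $a\ge1$,
$$
q\|m-m\circ\sigma_k\|_2^2\le6\|F-m\|_2^2+3\int s_k(F-F\circ\sigma_k)^2\mathrm d\pi\le Cd\,\mathscr E^a(F).
$$
Let $\iota_k$ flip the $k$-th sign. By Jensen's inequality and (C.7) for $\pi_{\tau_K}$,
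$$
\|m-m\circ\iota_K\|_2^2\le4\,\mathbb E\operatorname{Var}(F\mid x_1,\dots,x_{K-1})\le Cd\,\mathscr E^0(F).
$$
Each $\iota_k$ is a product of $\iota_K$ and at most $2(K-1)$ adjacent transpositions, all of which preserve the law of $Y$. The triangle inequality and the Efron–Stein inequality give
$$
\operatorname{Var}(m)\le\frac14\sum_k\|m-m\circ\iota_k\|_2^2\le CK^3d\,q^{-1}\mathscr E^a(F).
$$
With (C.8), this shows that $\kappa\le CK^3d/q$. The theorem follows from (C.6), since $d\delta^2\le16B^2/(K^2d)$, $L\le Cd$, and $\rho(\tau_1)\le CA$. ∎

### C.4 Proof of Theorem 3.5

We use the following bound on the lower tail of the objective value, which is proved in §C.5.

**Lemma C.2.** Let $\rho=\rho(\tau)$ and $0<m\le d/(400\rho)$. If $\pi_\tau(U\le h)\ge3e^{-m}$, then
$$
\pi_\tau\Bigl(U\le h-\frac\tau4\sqrt{md/\rho}\Bigr)\ge e^{-3m}.
$$

After normalization, the temperatures are $1$ and $r$. By (3.3), $e^\ell\ge rd(1+\kappa)$, $\ell\ge7$, and $\rho\le d/2000$. Write $\|\cdot\|_2$ for the norm of $L^2(\pi_1)$, and set
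$$
\eta=e^{-5\ell},\qquad\varepsilon=e^{-3\ell},\qquad\Delta=1-1/r,\qquad w=\frac r8\sqrt{5\ell d/\rho}.
$$
The condition on $r$ gives $\Delta w\ge25\ell$.

Let $h$ be the smallest number with $\pi_r(U\le h)\ge3\eta$. Then $\pi_r(U<h)\le3\eta$, and $h\le\rho rd$ by Markov's inequality and (A.2). Lemma C.2 with $m=5\ell$ gives
$$
\pi_r(U\le h-2w)\ge e^{-15\ell}. \tag{C.9}
$$
Let $\Omega=\{U<h-w\}$. We show that the low-temperature diffusion has no traps in $\Omega$, and that it is unlikely to leave $\Omega$.

*Step 1: a Poincaré inequality on $\Omega$.* We claim that every nonnegative $f\in H_0^1(\Omega)$ satisfies
$$
\|f\|_2^2\le(1+3\varepsilon)\Bigl[\Bigl(\int f\,\mathrm d\pi_1\Bigr)^2+\kappa\,\mathscr E_1(f)\Bigr]. \tag{C.10}
$$
Let $g=\min\{1,(U-h+1)_+\}$. Then $\int g^2\mathrm d\pi_r\ge1-3\eta$, and $\mathscr E_r(g)\le6\rho r^2d\eta$ by (A.2). Consider the symmetric function
$$
F(x_1,x_2)=f(x_1)g(x_2)+f(x_2)g(x_1).
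$$
Its two terms have disjoint supports. On the support of the first term,
$$
\pi(x_2,x_1)/\pi(x_1,x_2)=e^{-\Delta(U(x_2)-U(x_1))}\le e^{-\Delta(w-1)}\le\eta .
$$
Exchanging the variables in the second term, we obtain
$$
\int F^2\mathrm d\pi\ge(1-3\eta)\|f\|_2^2,\qquad\int F\,\mathrm d\pi\le(1+\eta)\int f\,\mathrm d\pi_1,
$$
$$
\mathscr E^a(F)\le(1+r\eta)\bigl(\mathscr E_1(f)+6\rho r^2d\eta\|f\|_2^2\bigr).
$$
Each of $3\eta+12\kappa\rho r^2d\eta$, $r\eta$, and $2\eta+\eta^2$ is at most $\varepsilon$. The Poincaré inequality for $F$ therefore gives (C.10), since $(1+\varepsilon)/(1-\varepsilon)\le1+3\varepsilon$.

*Step 2: the initial law.* Set $Q=(Z_1/Z_r)e^{\Delta(h-2w)}$, so that $\pi_r/\pi_1=Qe^{\Delta(U-h+2w)}$. Then $\pi_r\le Q\pi_1$ on $\{U\le h-2w\}$. Using (C.9) and $Z_1\le Z_r$, we get
$$
e^{-15\ell}\le Q\le e^{\rho rd},\qquad\pi_1(U>h-w-1)\le e^{1-25\ell}/Q. \tag{C.11}
$$
In the first case of the theorem, let $u=\mathrm d\mu_0/\mathrm d\pi_1$. In the second case, let $u$ be this density restricted to $\{U\le h-2w\}$. By (C.9), the restriction removes mass at most $\exp(-e^\ell)\le\varepsilon$. Also, the best of $n$ samples has density at most $n\pi_r$. In both cases, therefore,
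$$
0\le u\le2e^{16\ell}Q,\qquad1-\varepsilon\le\int u\,\mathrm d\pi_1\le1,\qquad\|u\|_2^2\le W\le e^{2\rho rd}.
$$

*Step 3: the diffusion stays in $\Omega$.* Let $T=e^{2\ell}$ and apply (A.3) with $\phi=\min\{1,(U-h+w+1)_+\}$. By (A.2) and (C.11),
$$
\mathbb P_{\pi_1}(T_\Omega\le T)\le e(1+2Th)\,e^{1-25\ell}/Q\le e^{1-21\ell}/Q .
$$
Let $u_t=P_t^\Omega(u\mathbf 1_\Omega)$, extended by zero outside $\Omega$. Then $u_t\pi_1\le\mu_t$. The mass lost by time $T$, including any that starts outside $\Omega$, is at most $2e^{1-5\ell}\le\varepsilon$. Hence
$$
1-2\varepsilon\le\int u_t\,\mathrm d\pi_1\le1\qquad\text{for }t\le T. \tag{C.12}
$$

*Step 4: convergence.* Let $\kappa'=(1+3\varepsilon)\kappa$. By (C.10),
$$
\frac{\mathrm d}{\mathrm dt}\|u_t\|_2^2=-2\mathscr E_1(u_t)\le-\frac2{\kappa'}\bigl(\|u_t\|_2^2-1-3\varepsilon\bigr),
$$
so $\|u_t\|_2^2\le1+3\varepsilon+We^{-2t/\kappa'}$. For $t\le T$, (C.12) then gives $\|u_t-1\|_2^2\le7\varepsilon+We^{-2t/\kappa'}$. Since $u_t\pi_1\le\mu_t$,
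$$
\|\mu_t-\pi_1\|_{\rm TV}\le\int(1-u_t)_+\,\mathrm d\pi_1\le\sqrt{7\varepsilon}+\sqrt We^{-t/\kappa'}.
$$
This proves (3.4) for $t\le T$. Finally, $T/\kappa'\ge rd^2\ge\rho rd+2\ell$. So the distance at time $T$ is at most $\sqrt{7\varepsilon}+e^{-2\ell}\le e^{-\ell}$, and it does not increase afterwards. ∎

### C.5 Proof of Lemma C.2

The idea is that a small contraction lowers the objective value at almost every point. We first bound the radius. Let $M(\lambda)=\int e^{\lambda\|x\|^2}\mathrm d\pi_\tau$ for $0\le\lambda\le\alpha/(4\tau)$. Integration by parts against the field $xe^{\lambda\|x\|^2}$ and dissipativity give
$$
(\alpha/\tau-2\lambda)M'(\lambda)\le(d+\beta/\tau)M(\lambda).
$$
Hence $M'/M\le2\rho\tau d$. Markov's inequality at $\lambda=\alpha/(4\tau)$ yields
$$
\pi_\tau(\|x\|^2>6\rho\tau d)\le e^{-\alpha\rho d}\le e^{-d}\le e^{-m}.
$$

Let $t=\sqrt{m/(8\rho d)}$. By a change of variables, $e^{-(U((1+t)x)-U(x))/\tau}$ has mean $(1+t)^{-d}$ under $\pi_\tau$. Hence, outside a set of probability $e^{-m}$,
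$$
U((1+t)x)-U(x)\ge\tau\bigl(d\log(1+t)-m\bigr). \tag{C.13}
$$
Let $H$ be the set where (C.13) holds, $\|x\|^2\le6\rho\tau d$, and $U(x)\le h$. Then $\pi_\tau(H)\ge e^{-m}$. On $H$, smoothness gives
$$
U((1+t)x)+U((1-t)x)-2U(x)\le t^2\|x\|^2\le3m\tau/4 .
$$
So $U(x)-U((1-t)x)\ge\tau D$ on $H$, where
$$
D=d\log(1+t)-\frac{7m}4\ge\sqrt{\frac{md}{8\rho}}-2m\ge\frac14\sqrt{md/\rho}.
$$
The set $(1-t)H$ therefore lies in the required sublevel set, and
$$
\pi_\tau((1-t)H)\ge(1-t)^de^{D}\pi_\tau(H)\ge(1-t^2)^de^{-11m/4}\ge e^{-3m}.
$$
This completes the proof. ∎
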